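# Fair Monotone $k$-Submodular Maximization Beyond One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair $k$-submodular maximization, each selected element receives one of $k$ types, subject to a total budget $B$ and to lower and upper bounds for every type. For monotone objectives on $n$ elements, Zhu, Basu and Pavan obtained a $1/3$-approximation with $O(knB)$ function evaluations. We give a randomized algorithm that meets all bounds exactly and has ratio $\alpha_k-\varepsilon$, where

$$\alpha_k=\frac{k}{2k-1}\Bigl(1-(k+1)^{-(2-1/k)}\Bigr).$$

For every $k\ge2$, $\alpha_k$ exceeds $1/2$ and is within $1/k^2$ of the value-oracle hardness bound $k/(2k-1)$. For fixed $k$ and $\varepsilon$, the algorithm takes polynomial time and $O(n\log^2 n)$ evaluations on every instance. When $k$ is part of the input, it takes polynomial time and $\tilde O(kn/\varepsilon^2)$ evaluations provided the lower bounds are at least a threshold of order $\varepsilon^{-3}\log(k/\varepsilon)$.

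## 1 Introduction

Many selection problems ask both which elements to choose and what role to give them. A seed user in a social network promotes one of several topics, and a location hosts one of several kinds of sensors. Monotone $k$-submodular functions model such problems [12]. They assign values to $k$ disjoint sets, one per type, and have diminishing returns.

**Hardness.** Without constraints, Iwata, Tanigawa and Yoshida [10] achieve the ratio $k/(2k-1)$. Chen [5, Theorem 1.1] proved this optimal: for every fixed $k\ge2$ and $\varepsilon>0$, a randomized $(k/(2k-1)+\varepsilon)$-approximation for nonnegative monotone $k$-submodular functions needs exponentially many value queries.

**Fairness in $k$-submodular maximization.** Zhu, Basu and Pavan [17] require the number of elements of type $i$ to lie in $[\ell_i,u_i]$ and the total to be at most $B$. They show that a greedy algorithm has ratio $1/3$. The unconstrained problem is the special case $\ell_i=0$, $u_i=B=n$, so the best possible ratio lies between $1/3$ and $k/(2k-1)$. *How much of this gap is caused by fairness?* We show that, for each fixed $k$, fairness accounts for less than $1/k^2$ of it.

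### 1.1 Our Contributions

Throughout, $k\ge2$, $1/\varepsilon$ is an integer at least $32$, and

$$L=\lceil\varepsilon^{-3}\ln(k/\varepsilon)\rceil .$$

**Theorem 1.** *Let $d$ be the number of types with $\ell_i<L$. There is a randomized algorithm that always returns a fair solution and has expected value at least $(\alpha_k-16\varepsilon)\,\mathrm{OPT}$. It makes*

$$2^{O(dL^2)}\cdot O\bigl(kn\,\varepsilon^{-2}\log^2(kn/\varepsilon)\bigr)$$

*evaluations. Its running time is $2^{O(dL^2)}$ times a polynomial in $n$, $k$, $1/\varepsilon$ and the encoding length of the function values.*

Since $d\le k$, the factor $2^{O(dL^2)}$ is constant for fixed $k$ and $\varepsilon$, whatever the bounds are. It is absent for every $k$ when $d=0$. The theorem does not give polynomial time when $k$ grows and many types have small lower bounds.

To locate $\alpha_k$, put $a=2-1/k$, so that $\alpha_k=(1-(k+1)^{-a})/a$. We have $(k+1)^a\ge(k+1)^{3/2}>2k$. We also have $(k+1)^{1/k}\le2$ and $a(k+1)^2>2k^2$. These give, respectively,

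$$\alpha_k>\frac12\qquad\text{and}\qquad \alpha_k>\frac{k}{2k-1}-\frac1{k^2}.$$

Together with Chen's bound, the optimal ratio for the fair problem with $k$ types is therefore $\frac12+\frac1{4k}+O(k^{-2})$.

| $k$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Ratio in [17] | 1/3 | 1/3 | 1/3 | 1/3 |
| $\alpha_k$, rounded down | 0.538 | 0.540 | 0.533 | 0.520 |
| $k/(2k-1)$, rounded up | 0.667 | 0.600 | 0.556 | 0.527 |

In the $1/3$ analysis, a greedy step can displace two optimal element-type pairs. One uses the same element, and the other competes for the same quota. We avoid the second loss by retiring all elements at a common rate, which shrinks the surviving optimum evenly across types. We reduce the first loss by randomizing over types. The main new ingredient is a distribution that does this while respecting the quotas. It comes from maximizing a weighted sum of logarithms over the quota polytope.

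### 1.2 Related Work

For upper bounds on each type, Ohsaka and Yoshida [12] obtained ratio $1/3$, and Nie et al. [11] obtained $1/3-\varepsilon$ with nearly linearly many evaluations. Zhu et al. [17] extended both guarantees to fairness constraints. We know of no better published ratio for the fair problem.

More is known when feasibility ignores the types. For monotone functions, ratio $1/2$ holds under a total size constraint [12] or a matroid constraint [13], and $1/2-\varepsilon$ holds under a constant number of knapsacks [16]. Chen et al. [6] and Aggarwal [1] treat non-monotone functions under such constraints. The guarantees of [1] exceed $1/2$ when the constraint is sufficiently loose. For ordinary submodular functions with fairness constraints, Inamdar [9] obtains $1-1/e-\varepsilon$ in time that is fixed-parameter tractable in the solution size.

We use several existing ideas:

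- Hybrids of the optimal and current solutions are standard [10, 12, 15].
- The benefit of choosing the optimal type by chance is due to [10]. Soma [14] obtains such type distributions through approachability.
- A potential that weights the hybrid's surplus by a time-dependent coefficient appears in [6].
- The faster algorithm combines lazy thresholds [3, 17] with checks of cached values by sampling, as in Ene and Nguyen [8].
- The treatment of small bounds uses color coding [2] and pipage rounding [4].

**Organization.** Section 2 fixes notation. Sections 3 and 4 give a randomized greedy algorithm and a faster version for instances with $d=0$. Section 5 reduces arbitrary instances to that case and proves Theorem 1.

## 2 Preliminaries

Let $V$ be a set of $n$ elements. An *assignment* is a set $S\subseteq V\times[k]$ with at most one pair per element. Write $n_i(S)$ for its number of pairs of type $i$. If the element of a pair $b$ is unassigned in $S$, let $\Delta_bf(S)=f(S\cup\{b\})-f(S)$.

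**Definition 1.** A nonnegative function $f$ on assignments is *monotone $k$-submodular* if $\Delta_bf(S)\ge\Delta_bf(S')\ge0$ whenever $S\subseteq S'$ and the element of $b$ is unassigned in $S'$.

We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. For assignments $S\subseteq S'$ and $Z\subseteq S'\setminus S$, telescoping gives

$$f(S')-f(S'\setminus Z)\le\sum_{b\in Z}\Delta_bf(S),\qquad f(S')\le f(S)+f(S'\setminus S).\tag{1}$$

**Problem 1** ([17]). Given a value oracle for $f$ and nonnegative integers $\ell_i\le u_i$ and $B$, maximize $f(S)$ over the *fair* assignments. These are the assignments with $|S|\le B$ and $\ell_i\le n_i(S)\le u_i$ for all $i$.

We assume that a fair assignment exists and, without loss of generality, that $B\le n$. Fix an optimal solution $O$, of value $\mathrm{OPT}$. The *quota polytope* is

$$Q=\Bigl\{m\in\mathbb R^k:\ \ell\le m\le u,\ \sum_i m_i\le B\Bigr\}.$$

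It contains $\ell$ and $(n_i(O))_i$.

**Definition 2** ([7, 17]). An assignment $S$ is *extendable* if some $m\in Q$ satisfies $n_i(S)\le m_i$ for all $i$. Equivalently, $n_i(S)\le u_i$ for all $i$ and $\sum_i\max\{n_i(S),\ell_i\}\le B$.

Because $B\le n$, an extendable assignment can be *completed* to a fair one by giving unused elements to the deficient types. Completion does not decrease the value, so extendable assignments have value at most $\mathrm{OPT}$.

**Remark.** If $\sum_iu_i\le B$, monotonicity allows us to raise each $\ell_i$ to $u_i$. The case $d=0$ thus includes individual size constraints with all $u_i\ge L$ and $\sum_i u_i\le n$.

We use two standard facts.

- **Ville's inequality.** If $M_0,\dots,M_T$ is a nonnegative supermartingale with constant $M_0>0$, then $\Pr[\max_jM_j\ge tM_0]\le1/t$ for $t>0$.
- **Pipage rounding** [4]. Let $\phi$ be a monotone submodular set function, and let $y$ lie in the independence polytope of a matroid on its ground set. If $Y$ contains each element $e$ independently with probability $y_e$, then some independent set $Z$ has $\phi(Z)\ge\mathbb E\,\phi(Y)$.

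## 3 A Fair Randomized Greedy Algorithm

In Sections 3 and 4 we assume $\ell_i\ge L$ for all $i$. In particular, every single pair is extendable.

Let $\gamma=1-1/k$, so $a=1+\gamma$. Put

$$N=\min\{k+1,1/\varepsilon\},\qquad \lambda=1-\Bigl(1-\frac1{2kB}\Bigr)^k,\qquad c_j=(1-\lambda)^j.$$

Let $T$ be the largest integer with $c_T\ge1/N$. Then $\lambda\le1/(2B)$ and $1\le T\le2B\ln N$. For $0\le j\le T$ define

$$w_j=\frac{c_j}{c_T},\qquad W_j=\frac{1-w_j^{-a}}{a},\qquad \theta_j=\frac{W_j}{1-W_j},\qquad \mu_j=\lambda\Bigl(1+\frac{\theta_j}{k}\Bigr).$$

The choice of $\lambda$ makes all these numbers rational.

The algorithm maintains an assignment $S$ and a set $R$ of unassigned *live* elements. A pair is live if its element is. In round $j$, let $P_j$ be the set of $x\in\mathbb R_{\ge0}^{R\times[k]}$ such that, for some $m\in Q$,

$$\sum_ix_{e,i}\le1\quad(e\in R),\qquad \sum_ex_{e,i}\le(1-2\varepsilon)\,c_{j-1}m_i\quad(i\in[k]).$$

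This is a down-closed polytope.

**Definition 3.** Given weights $g_b\ge0$ on the live pairs, a vector $p\ge0$ is *balanced* in round $j$ if:

- **(B1)** $p_e:=\sum_ip_{e,i}\le\lambda$ for all $e\in R$;
- **(B2)** $p/\mu_j\in P_j$;
- **(B3)** $\sum_bg_bx_b(\mu_j-\theta_jp_b)\le\sum_bg_bp_b$ for all $x\in P_j$.

**Algorithm 1 (Fair-Random-Greedy).** Start with $S=\emptyset$ and $R=V$. For $j=1,\dots,T$:

1. Set $g_b=\Delta_bf(S)$ for all live pairs, and compute a balanced vector $p$.
2. Draw at most one pair, choosing $b$ with probability $p_b$.
3. If a pair $b$ was drawn and $S\cup\{b\}$ is not extendable, leave the loop.
4. If a pair was drawn, add it to $S$ and remove its element from $R$.
5. Remove each remaining $e\in R$ independently with probability $(\lambda-p_e)/(1-p_e)$.

Return a completion of $S$.

**Theorem 2.** *If all $\ell_i\ge L$, Algorithm 1 returns a fair assignment of expected value at least $(\alpha_k-10\varepsilon)\mathrm{OPT}$. It uses polynomial time and $O(knB)$ evaluations.*

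Step 3 guarantees fairness. Marginals need to be recomputed only when $S$ changes, which happens at most $B$ times. This gives the evaluation bound. It remains to construct $p$ and to prove the ratio.

### 3.1 Construction of the Distribution

**Lemma 3.** *A balanced vector exists and can be computed in polynomial time from $g$. Every balanced vector satisfies $\sum_bp_b\le1$.*

*Proof.* Drop the index $j$. Let $v$ maximize the concave function

$$\sum_bg_b\int_0^{v_b}\frac{dt}{1+\theta t}$$

over $P$, and set

$$p_b=\frac{\mu v_b}{1+\theta v_b}.$$

The map $t\mapsto t/(1+\theta t)$ is increasing and concave, and $\sum_iv_{e,i}\le1$. Jensen's inequality gives $p_e\le\mu/(1+\theta/k)=\lambda$, which is (B1). Since $p/\mu\le v$, (B2) holds.

First-order optimality of $v$ says that

$$\sum_b\frac{g_bx_b}{1+\theta v_b}\le\sum_b\frac{g_bv_b}{1+\theta v_b}\qquad(x\in P).$$

Multiplying by $\mu$ and using $\mu/(1+\theta v_b)=\mu-\theta p_b$ gives (B3).

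To compute a balanced vector, we do not need $v$. The maximum over $x$ of the left side of (B3) is a feasible, bounded linear program in $(x,m)$. Its constraints do not involve $p$, and its objective coefficients are affine in $p$. Replacing it by its dual turns (B1)–(B3) into a linear system of polynomial size.

Finally, $0\le W_j\le1/a$ implies $0\le\theta_j\le1/\gamma$, and hence $\mu_j\le2\lambda$. By (B2), $\sum_bp_b\le2\lambda B\le1$. ∎

### 3.2 Properties of the Parameters and the Hybrid Solution

**Lemma 4.** *The parameters satisfy:*

1. *$W_{j-1}-W_j\le\lambda(1-aW_j)$ for $1\le j\le T$;*
2. *$W_T=0$ and $W_0\ge\alpha_k-2\varepsilon$;*
3. *$\sum_{j=1}^T\mu_jc_{j-1}\le1$.*

*Proof.* Bernoulli's inequality gives $1-(1-\lambda)^a\le a\lambda$. Thus

$$W_{j-1}-W_j=w_j^{-a}\,\frac{1-(1-\lambda)^a}{a}\le\lambda w_j^{-a}=\lambda(1-aW_j).$$

For part 2, $w_T=1$ gives $W_T=0$. By maximality of $T$ we have $(1-\lambda)c_T<1/N$, so

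$$c_T^a\le N^{-a}+a\lambda\le(k+1)^{-a}+\varepsilon+a\lambda .$$

Since $B\ge L$, we have $\lambda\le\varepsilon$. Hence $W_0=(1-c_T^a)/a\ge\alpha_k-2\varepsilon$.

For part 3, let $\Theta(w)=(w^a-1)/(\gamma w^a+1)$. This function is nonnegative and increasing for $w\ge1$, and $\theta_j=\Theta(w_j)$. Also $\lambda c_{j-1}=c_T(w_{j-1}-w_j)$ and $1=w_T<\dots<w_0\le k+1$. Therefore

$$\sum_j\mu_jc_{j-1}=1-c_T+\frac{c_T}{k}\sum_j(w_{j-1}-w_j)\Theta(w_j)\le1-c_T+\frac{c_T}{k}\int_1^{k+1}\Theta(w)\,dw .$$

It suffices to bound the integral by $k$.

The convex function $\sqrt{\gamma w^2+1}$ equals $\sqrt a$ at $w=1$. At $w=k+1$ it is at most $k\sqrt a$, because for $k\ge2$,

$$\gamma(k+1)^2+1=k^2+k-1/k\le2k^2-k=ak^2.$$

It is thus at most $\sqrt a\,(1+\gamma(w-1))$ on $[1,k+1]$. Using $w^a\le w^2$, we get

$$\int_1^{k+1}\frac{a\,dw}{\gamma w^a+1}\ge\int_1^{k+1}\frac{dw}{(1+\gamma(w-1))^2}=1 .$$

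Since $\gamma\Theta(w)=1-a/(\gamma w^a+1)$, it follows that $\int_1^{k+1}\Theta\le(k-1)/\gamma=k$. ∎

For the analysis, let the process run for all $T$ rounds with Step 3 omitted. It agrees with the algorithm until the algorithm leaves the loop. Let $S^j$ and $R^j$ be its state after round $j$, and let $O^j$ consist of the pairs of $O$ whose elements lie in $R^j$. Define the hybrid assignment and its surplus by

$$H^j=S^j\cup O^j,\qquad r_j=f(H^j)-f(S^j).$$

Then $r_0=\mathrm{OPT}$, and $0\le r_j\le\mathrm{OPT}$ by monotonicity and (1).

Call state $j$ *regular* if $S^j$ is extendable and $n_i(O^j)\le(1+\varepsilon)^2c_j\,n_i(O)$ for every $i$. State $0$ is regular.

**Lemma 5.** *If every round uses a vector satisfying (B1) and (B2), then all states are regular with probability at least $1-2\varepsilon$.*

*Proof.* Condition on everything before the draw in round $j$. A set $J\subseteq R^{j-1}$ remains entirely live with probability

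$$\Bigl(1-\sum_{e\in J}p_e\Bigr)\prod_{e\in J}\frac{1-\lambda}{1-p_e}\le(1-\lambda)^{|J|},\tag{2}$$

with equality when $|J|=1$. Hence $\mathbf 1[J\subseteq R^j]\,c_j^{-|J|}$ is a supermartingale for each fixed $J\subseteq V$.

Fix a type $i$. Sum these supermartingales, with coefficients $\varepsilon^{2|J|}$, over all sets $J$ of elements that have type $i$ in $O$. The sum is $(1+\varepsilon^2/c_j)^{n_i(O^j)}$, and its initial value is at most $\exp(\varepsilon^2n_i(O))$. Since $c_j\ge\varepsilon$,

$$\ln(1+\varepsilon^2/c_j)\ge\frac{\varepsilon^2}{(1+\varepsilon)c_j}.$$

By Ville's inequality, with probability at least $1-\varepsilon/k$, all $j$ satisfy

$$n_i(O^j)\le(1+\varepsilon)c_j\bigl(n_i(O)+\varepsilon^{-2}\ln(k/\varepsilon)\bigr)\le(1+\varepsilon)^2c_j\,n_i(O).$$

The last step uses $n_i(O)\ge L$.

Next, let $p^t$ be the vector used in round $t$, and put $q_{i,j}=\sum_{t\le j}\sum_ep^t_{e,i}$. Each round adds at most one pair, so $(1+\varepsilon)^{n_i(S^j)}\exp(-\varepsilon q_{i,j})$ is a supermartingale starting at $1$. With probability at least $1-\varepsilon/k$, all $j$ therefore satisfy

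$$n_i(S^j)\le(1+\varepsilon)\bigl(q_{i,j}+\varepsilon^{-1}\ln(k/\varepsilon)\bigr)\le(1+\varepsilon)(q_{i,j}+\varepsilon^2L).\tag{3}$$

Let $m^t\in Q$ witness (B2) in round $t$, and put $\omega_t=\mu_tc_{t-1}$. By Lemma 4(3) and convexity,

$$\bar m=\sum_{t=1}^T\omega_tm^t+\Bigl(1-\sum_{t=1}^T\omega_t\Bigr)\ell\ \in Q .$$

We have $q_{i,j}\le(1-2\varepsilon)\bar m_i$ and $L\le\bar m_i$. Thus (3) implies $n_i(S^j)\le(1+\varepsilon)(1-\varepsilon)^2\bar m_i\le\bar m_i$. A union bound over the $2k$ events finishes the proof. ∎

The next lemma allows the weights to overestimate the marginals, as they will in Section 4.

**Lemma 6.** *Suppose state $j-1$ is regular, $g_b\ge\Delta_bf(S^{j-1})$ for all live pairs, and $p$ is balanced for $g$. Put $G_j=\sum_bg_bp_b$. Conditionally on everything before the draw in round $j$,*

$$\mathbb E\bigl[W_{j-1}r_{j-1}-W_jr_j\bigr]\le\frac{G_j}{1-4\varepsilon}.$$

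*Proof.* Let $Z$ consist of the pairs of $O^{j-1}$ that are not drawn but whose elements leave $R$ in this round. By (2), each $b\in O^{j-1}$ lies in $Z$ with probability $\lambda-p_b$. Since $H^j\supseteq H^{j-1}\setminus Z$, monotonicity and (1) give

$$\mathbb E\bigl[f(H^{j-1})-f(H^j)\bigr]\le\sum_{b\in O^{j-1}}g_b(\lambda-p_b).$$

Moreover, $\mathbb E[f(S^j)-f(S^{j-1})]\le G_j$, and $r_{j-1}\le\sum_{b\in O^{j-1}}g_b$ by (1). Write

$$W_{j-1}r_{j-1}-W_jr_j=(W_{j-1}-W_j)r_{j-1}+W_j(r_{j-1}-r_j).$$

By Lemma 4(1) and $1-aW_j\ge0$, its expectation is at most

$$W_jG_j+\sum_{b\in O^{j-1}}g_b\bigl[\lambda(1-aW_j)+W_j(\lambda-p_b)\bigr].\tag{4}$$

The bracket equals

$$\lambda(1-\gamma W_j)-W_jp_b=(1-W_j)(\mu_j-\theta_jp_b).$$

Now let $x$ be $1-4\varepsilon$ times the indicator vector of $O^{j-1}$. Regularity and $(1-4\varepsilon)(1+\varepsilon)^2\le1-2\varepsilon$ show that $x\in P_j$, with witness $m=(n_i(O))_i$. Applying (B3) to $x$ bounds (4) by

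$$W_jG_j+\frac{(1-W_j)G_j}{1-4\varepsilon}\le\frac{G_j}{1-4\varepsilon}.\qquad∎$$

### 3.3 Proof of Theorem 2

Let $\tau$ be the index of the first irregular state, or $T$ if there is none. The event $\{j\le\tau\}$ is determined before round $j$ and implies that state $j-1$ is regular. Summing Lemma 6 over these rounds gives

$$\mathbb E\sum_{j\le\tau}G_j\ge(1-4\varepsilon)\bigl(W_0\,\mathrm{OPT}-\mathbb E[W_\tau r_\tau]\bigr).\tag{5}$$

If all states are regular, then $W_\tau=W_T=0$. In any case $W_\tau r_\tau\le\mathrm{OPT}$, so Lemma 5 gives $\mathbb E[W_\tau r_\tau]\le2\varepsilon\,\mathrm{OPT}$.

In Algorithm 1, $G_j$ is exactly the conditional expected gain of round $j$. By (5) and Lemma 4(2),

$$\mathbb Ef(S^\tau)\ge(1-4\varepsilon)(\alpha_k-4\varepsilon)\mathrm{OPT}\ge(\alpha_k-8\varepsilon)\mathrm{OPT}.$$

If state $\tau$ is regular, the output contains $S^\tau$. Otherwise it contains $S^{\tau-1}$, which lacks at most one pair of $S^\tau$. That pair contributes at most $\mathrm{OPT}$, and this case has probability at most $2\varepsilon$. The expected output value is therefore at least $(\alpha_k-10\varepsilon)\mathrm{OPT}$. ∎

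## 4 A Faster Threshold Algorithm

Lemma 6 needs only upper bounds on the marginals. We can therefore keep old values, provided they are nearly correct for most of the weight that we sample.

Let $M=\max_bf(\{b\})\le\mathrm{OPT}$. If $M=0$, every fair assignment is optimal, so assume $M>0$. Put

$$\eta=\frac{\varepsilon M}{T},\qquad U=T+kn\bigl\lceil1+\varepsilon^{-1}\ln(T/\varepsilon)\bigr\rceil,\qquad K=\lceil\varepsilon^{-1}\ln(U/\varepsilon)\rceil .$$

A live pair $b$ is *stale* if $\Delta_bf(S)<(1-\varepsilon)g_b-\eta$.

**Algorithm 2 (Fair-Random-Threshold).** Initialize $g_b=f(\{b\})$. Run Algorithm 1, replacing Step 1 by repetitions of the following *attempt* until a vector is accepted.

1. Compute a balanced vector $p$ for $g$, and let $G=\sum_bg_bp_b$. If $G=0$, accept $p$.
2. Otherwise, sample $K$ pairs independently with probabilities $g_bp_b/G$ and evaluate their marginals.
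3. If no sampled pair is stale, accept $p$. Otherwise, set $g_b=\Delta_bf(S)$ for one stale sampled pair.

**Theorem 7.** *If all $\ell_i\ge L$, Algorithm 2 returns a fair assignment of expected value at least $(\alpha_k-14\varepsilon)\mathrm{OPT}$. It uses polynomial time and $O(kn\,\varepsilon^{-2}\log^2(kn/\varepsilon))$ evaluations.*

### 4.1 Proof of Theorem 7

A weight starts at no more than $M$ and is updated only while it exceeds $\eta$. Each update multiplies it by at most $1-\varepsilon$. So each pair is updated at most $1+\varepsilon^{-1}\ln(T/\varepsilon)$ times, and there are at most $U$ attempts. The number of evaluations is $O(kn+UK)$, which is within the stated bound.

For the ratio, again consider the process without the extendability test. Submodularity preserves $g_b\ge\Delta_bf(S)$, so Lemmas 5 and 6 apply.

Call an attempt *misleading* if it accepts although $\sum_{b\text{ stale}}g_bp_b>\varepsilon G$. Given the past, an attempt is misleading with probability at most $(1-\varepsilon)^K\le\varepsilon/U$. Thus a misleading attempt occurs with probability at most $\varepsilon$. If the accepted attempt of round $j$ is not misleading, the conditional expected gain of that round is at least

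$$\sum_{b\text{ not stale}}p_b\bigl((1-\varepsilon)g_b-\eta\bigr)\ge(1-\varepsilon)^2G_j-\eta.\tag{6}$$

Let $\tau$ now be the first index $j$ such that $j=T$, or state $j$ is irregular, or the accepted attempt of round $j+1$ is misleading. The event $\{j\le\tau\}$ is determined before the draw in round $j$, so (5) still holds. Since $\Pr[\tau<T]\le3\varepsilon$, it yields

$$\mathbb E\sum_{j\le\tau}G_j\ge(\alpha_k-9\varepsilon)\mathrm{OPT}.$$

By (6) and $T\eta\le\varepsilon\,\mathrm{OPT}$, we obtain $\mathbb Ef(S^\tau)\ge(\alpha_k-12\varepsilon)\mathrm{OPT}$. As in Section 3.3, passing from $S^\tau$ to the output loses at most $2\varepsilon\,\mathrm{OPT}$ in expectation. ∎

## 5 Arbitrary Lower Bounds

Suppose now that $d\ge1$. We guess which types occur fewer than $L$ times in $O$ and reserve a random set of elements for each of them. Splitting every reserved element into $L$ copies makes these quotas large. The split can later be undone without loss, because different types have disjoint reserved sets.

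### 5.1 Construction of the Auxiliary Instance

A *guess* consists of a set $I\subseteq[k]$ and integers $h_i\in[\ell_i,\min\{u_i,L-1\}]$ for $i\in I$, such that

$$u_i\ge L\quad(i\notin I),\qquad \sum_{i\in I}h_i+\sum_{i\notin I}\max\{\ell_i,L\}\le B .$$

Only types with $\ell_i<L$ can lie in $I$. Hence $|I|\le d$, and there are at most $(L+1)^d$ guesses. The *correct* guess has $I=\{i:n_i(O)<L\}$ and $h_i=n_i(O)$.

Given a guess, color the elements independently. Each color $i\in I$ with $h_i\ge1$ has probability $\varepsilon/d$, and color $0$ has the remaining probability, which is at least $1-\varepsilon$. Let $V_i$ be the set of elements of color $i$, so $V_i=\emptyset$ when $h_i=0$.

The auxiliary bounds are

$$\ell_i'=u_i'=L\max\{h_i,1\}\quad(i\in I),\qquad \ell_i'=\max\{\ell_i,L\},\quad u_i'=u_i\quad(i\notin I),$$

with budget $B'=B+\sum_{i\in I}(u_i'-h_i)$. The ground set $V'$ consists of $V_0$, of $L$ copies of each element outside $V_0$, and of $B'$ dummy elements. This instance is feasible, all its lower bounds are at least $L$, and $B'\le|V'|=O(Ln+dL^2)$.

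For an assignment $X$ on $V'$, let

$$X_0=\{(e,i)\in X:e\in V_0,\ i\notin I\}.$$

For $i\in I$ and $e\in V_i$, let $y_e$ be the fraction of the copies of $e$ that have type $i$ in $X$. Let $Y$ contain each such pair $(e,i)$ independently with probability $y_e$. Define

$$f'(X)=\mathbb Ef(X_0\cup Y).$$

All other pairs of $X$ are ignored.

Call a coloring *compatible* if each element that has a type $i\in I$ in $O$ receives color $i$.

**Lemma 8.**

1. *The function $f'$ is monotone $k$-submodular.*
2. *A fair auxiliary assignment $X$ can be converted, with at most $2^{dL^2}$ evaluations, into a fair original assignment of value at least $f'(X)$.*
3. *For the correct guess, the coloring is compatible with probability at least $(\varepsilon/d)^{dL}$. Conditionally on this event, the expected auxiliary optimum is at least $(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* (1) An ignored pair has marginal zero. A pair $b\in V_0\times([k]\setminus I)$ has marginal $\mathbb E\,\Delta_bf(X_0\cup Y)$. Giving type $i$ to an unassigned copy of $e\in V_i$ has marginal

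$$\frac1L\,\mathbb E\,\Delta_{(e,i)}f\bigl(X_0\cup(Y\setminus\{(e,i)\})\bigr).$$

These quantities are nonnegative. When $X$ grows, so do $X_0$ and $y$, and $Y$ can be coupled to grow as well. The marginals therefore do not increase.

(2) Fairness of $X$ gives $\sum_{e\in V_i}y_e\le h_i$ for $i\in I$, and $y$ has at most $dL^2$ nonzero entries. The corresponding pairs have distinct elements, all outside $V_0$. On these pairs, $Z\mapsto f(X_0\cup Z)$ is an ordinary monotone submodular function.

Pipage rounding for the partition matroid with capacities $h_i$ shows that some set $Z$ of these pairs has $n_i(Z)\le h_i$ for all $i\in I$ and $f(X_0\cup Z)\ge f'(X)$. Exhaustive search finds such a set.

Put $m_i=h_i$ for $i\in I$ and $m_i=n_i(X)$ otherwise. Then $\ell\le m\le u$ and

$$\sum_im_i=|X|-\sum_{i\in I}(u_i'-h_i)\le B.$$

So $X_0\cup Z$ is extendable, and we complete it.

(3) Compatibility prescribes the colors of $\sum_{i\in I}h_i\le dL$ elements, which gives the probability bound. Condition on it.

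Obtain $O'$ from $O$ by deleting the pairs whose type is outside $I$ and whose element is outside $V_0$. Every pair survives with probability at least $1-\varepsilon$. For a fixed order on $O$, submodularity gives $f(O')\ge\sum_{b\in O'}\Delta_bf(O_{<b})$, where $O_{<b}$ is the set of pairs of $O$ preceding $b$. Hence $\mathbb Ef(O')\ge(1-\varepsilon)\mathrm{OPT}$.

Replace each $(e,i)\in O'$ with $i\in I$ by all $L$ copies of $e$, each with type $i$. The resulting auxiliary assignment has value $f(O')$. It is extendable, with witness $m_i=u_i'$ for $i\in I$ and $m_i=n_i(O)$ otherwise. ∎

### 5.2 Proof of Theorem 1

If $d=0$, apply Theorem 7. Otherwise, draw $\lceil(d/\varepsilon)^{dL}\ln(1/\varepsilon)\rceil$ independent colorings for every guess. Run Algorithm 2 on each auxiliary instance, convert its output by Lemma 8(2), and return the best result. This result is always fair.

For the correct guess, some coloring is compatible with probability at least $1-\varepsilon$. The first such coloring has the conditional distribution in Lemma 8(3). By Theorem 7, the expected value returned is at least

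$$(1-\varepsilon)^2(\alpha_k-14\varepsilon)\mathrm{OPT}\ge(\alpha_k-16\varepsilon)\mathrm{OPT}.$$

Algorithm 2 evaluates $f'$ only on extendable assignments with at most one extra pair. For these, $y$ has at most $dL^2+1$ nonzero entries, so $f'$ can be computed exactly with $2^{dL^2+1}$ evaluations of $f$.

Since $\ln(d/\varepsilon)\le L$, there are $2^{O(dL^2)}$ runs in total. The growth of the ground set from $n$ to $O(Ln+dL^2)$ is absorbed by a factor of the same form. The evaluation and time bounds now follow from Theorem 7. ∎

## 6 Conclusion

For every fixed number of types, fair monotone $k$-submodular maximization admits a ratio above $1/2$, within $1/k^2$ of optimal, using nearly linearly many evaluations. The same ratio holds for unbounded $k$ when the lower bounds are at least $L$. The constants for small lower bounds are large, and we make no claim about practical performance.

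Two questions remain. The first is whether the gap between $\alpha_k$ and the hardness bound can be closed. The second is whether ratio $1/2-\varepsilon$ is possible in time polynomial in $k$ when many types have small quotas.
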